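# A Short Proof of the Double-Parallel Approximation Theorem under an Integrability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang (2016) approximates a full data posterior by a mixture of $k$ mean-shifted subset posteriors, and states four formulas for its accuracy with $n$ observations. We prove them in three steps: (i) compare one subset posterior with a fixed Gaussian law, (ii) take expectations, (iii) average over the subsets, treating the full posterior as the case $k=1$. The statement needs two corrections, and we give counterexamples to the uncorrected version. An integrability condition must be added to Laplace regularity. The fourth formula requires $k=o(n^{1/2})$, while the other three hold for $k=O(n^{1/2})$.

## 1. Motivation

Theorem 1 of Liang (2016) says that the merged posterior has nearly the same mean, variance and mean squared distance from the truth as the full posterior. There is a simple reason. Up to an error of order $1/m$, where $m=n/k$, a subset posterior mean is an affine function of the subset score. The subset scores average exactly to the full data score. The error therefore only has to be bounded, and none of its terms has to be computed.

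We turn this observation into a proof that uses only Taylor's formula, the central limit theorem and standard facts about moments. It covers multivariate parameters, nonconcave log-likelihoods and nonlinear functionals.

Read literally, the original statement is false, so we prove it with two corrections.

- Laplace regularity constrains the likelihood almost surely for large samples, whereas the theorem takes expectations over all samples. Those expectations can be infinite (Example 2), and the first formula can fail even in probability (Example 3). We add an integrability condition, A5, and verify it for two standard classes of models.
- When $k$ is of exact order $n^{1/2}$, the constant 2 in the fourth formula can be wrong (Example 1). We prove that formula with an extra error term, which is negligible for $k=o(n^{1/2})$.

## 2. Earlier Strategies

**Strategy I: Laplace expansions.**

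- Johnson (1970) and Kass, Tierney and Kadane (1990) justify higher-order expansions of posterior distributions and moments.
- Liang (2016) gives no proof. As we recall it, the journal version (Xue and Liang, 2019) combines the expansions of Kass et al. with expansions of the maximum likelihood estimators. We were not able to recheck that text.
- Shyamalkumar and Srivastava (2020) study a related merging rule under Laplace regularity, for bounded $k$.

**Strategy II: normal approximation.**

- Li, Srivastava and Dunson (2017) prove Bernstein–von Mises results for the same subset posteriors, assuming fourth moments and uniform integrability. Their $o_p(n^{-1/2})$ error for the mean is too coarse for the first formula when $k$ is small.
- Wu and Robert (2017) study the same merging rule by rescaling at the subset mode and applying dominated convergence. Step 2 of our Lemma 1 is a quantitative form of this classical argument.

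**Strategy III: averaging linearized estimators.**

- Zhang, Duchi and Wainwright (2013) and Rosenblatt and Nadler (2016) analyze averages of subset M-estimators. The linearization in Step 1 of Lemma 1 is familiar from this work. So is the fact, behind Example 1, that averaging leaves a bias of order $1/m$.

Our simplification is that the leading terms of Strategies II and III suffice, once their errors are bounded by a single random quantity. No higher-order expansion, bias calculation or separate analysis of the full posterior is needed.

## 3. Data Parallel

Let $X_1,\dots,X_n$ be i.i.d. with density $f(\cdot|\theta^*)$, where $\theta^*$ is interior to $\Theta\subset\mathbb R^p$. As usual, the score at $\theta^*$ has mean zero and positive definite covariance $I=-E\nabla^2\log f(X_1|\theta^*)$. The prior density $\pi$ may be improper, provided the posteriors are proper. We write $Qg=\int g\,dQ$, use $E$ for expectation over the data, and use $|\cdot|$ for Euclidean and operator norms.

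- Partition the indices into $k$ fixed subsets of size $m$, and put $U_j(\theta)=-m^{-1}\sum_{i=1}^m\log f(X_{ji}|\theta)$.
- The $j$th subset posterior is $Q_j(d\theta)\propto e^{-nU_j(\theta)}\pi(\theta)\,d\theta$. Call its mean $\mu_j$ and its covariance $V_j$.
- Put $\hat\mu=k^{-1}\sum_j\mu_j$. The merged posterior $\tilde\Pi$ is the law of $\theta_J-\mu_J+\hat\mu$, where $J$ is uniform on $\{1,\dots,k\}$ and $\theta_J\sim Q_J$.

This is the shift described in Liang's abstract; the density displayed in the talk has its sign reversed. **For $k=1$, $\tilde\Pi$ is the full posterior $\Pi$.**

## 4. Theoretical Justification

### 4.1 Assumptions and theorem

Write $U=U_1$ and $Q=Q_1$. For positive constants $\delta,\eta,\lambda,M$ with $B=\{\theta:|\theta-\theta^*|\le2\delta\}\subset\Theta$, consider two properties of the sample.

- **(G1)** On $B$, the function $U$ is $C^3$, its derivatives of orders 1 to 3 are bounded by $M$, and the eigenvalues of $\nabla^2U$ are at least $\lambda$.
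- **(G2)** $U(\theta)\ge U(\theta^*)+\eta$ for all $\theta\in\Theta$ with $|\theta-\theta^*|\ge\delta$.

Our first four assumptions correspond to Liang's.

**A1.** Almost surely, (G1) and (G2) hold for all large $m$.

**A2.** The prior density is positive and Lipschitz on $B$.

**A3.** $k=O(n^{1/2})$, or equivalently $m^{-2}=O(n^{-1})$.

**A4.** The function $h:\mathbb R^p\to\mathbb R^d$ is measurable, and is $C^2$ near $\theta^*$.

A1 is the part of Laplace regularity that we use, and it is available for every sufficiently small $\delta$. A2 and A4 replace four derivatives, and A2 makes explicit the usual requirement $\pi(\theta^*)>0$. We define $h$ on $\mathbb R^p$ because a shifted draw may leave $\Theta$. The added condition is the following.

**A5.** There is an $r>4$ for which the following hold.

(a) The gradient and Hessian of $\log f(X_1|\cdot)$ at $\theta^*$ have finite fourth moments.

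(b) $|h(\theta)|^2\le C(1+|\theta|)^r$.

(c) For some constants $n_0\ge0$ and $K$, let $G$ be the event that (G1), (G2) and
$$\int_\Theta(1+|\theta|)^r e^{-n_0[U(\theta)-U(\theta^*)]}\pi(\theta)\,d\theta\le K\tag{G3}$$
hold. Then $E[1_{G^c}\,Q(1+|\theta|)^r]=o(m^{-2})$, both for the given $k$ and for $k=1$.

If the prior has a finite $r$th moment, (G3) is automatic with $n_0=0$. Part (c) concerns only the exceptional samples, about which Laplace regularity says nothing.

Let $H$ be the Jacobian of $h$ at $\theta^*$, and put $\Sigma=HI^{-1}H^T$. For a law $P$, put $d^2(P)=P|h-h(\theta^*)|^2$. This is the squared Wasserstein distance from the law of $h(\theta)$ to the point mass at $h(\theta^*)$.

**Theorem 1.** *Under A1–A5,*
$$E|\tilde\Pi h-\Pi h|^2=O(m^{-2}),\tag{1}$$
$$E|\mathrm{Var}_{\tilde\Pi}h-\mathrm{Var}_{\Pi}h|=o(n^{-1}),\tag{2}$$
$$E\,d^2(\Pi)=\frac{2\,\mathrm{tr}\,\Sigma}{n}+o(n^{-1}),\tag{3}$$
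$$E\,d^2(\tilde\Pi)=\frac{2\,\mathrm{tr}\,\Sigma}{n}+o(n^{-1})+O(kn^{-3/2}).\tag{4}$$
*The last term is $o(n^{-1})$ if $k=o(n^{1/2})$.*

### 4.2 Proof

Translate so that $\theta^*=0$ and $h(0)=0$, and take $n\ge n_0$. The positive constants $c,C$ do not depend on $n$, $m$ or the data. Let $S_j=-\nabla U_j(0)$ be the mean score of subset $j$. Drop the index when $j=1$, and put
$$\varepsilon=m^{-1/2}+|S|+|\nabla^2U(0)-I|.$$
Then $n^{-1/2}\le\varepsilon$ always, and $\varepsilon\le C$ on $G$.

**Lemma 1.** *Under A2, every sample in $G$ satisfies*
$$|\mu-I^{-1}S|\le C\varepsilon^2,\qquad |nV-I^{-1}|\le C\varepsilon,\qquad (Q|\theta|^r)^{1/r}\le C\varepsilon .$$

*Proof.* By (G1),
$$|\nabla^2U(\theta)-I|\le\varepsilon+M|\theta|\qquad(\theta\in B).\tag{5}$$

*Step 1: the mode.* By (G2), $U$ attains its minimum at a point $a$ with $|a|<\delta$. Since $\nabla U(a)=0$, we have $S=Aa$, where $A=\int_0^1\nabla^2U(ta)\,dt$. Hence $|a|\le\varepsilon/\lambda$, and (5) gives
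$$|a-I^{-1}S|=|I^{-1}(I-A)a|\le C\varepsilon^2.\tag{6}$$

*Step 2: one Gaussian comparison.* Write $\theta=a+z/\sqrt n$, and set
$$q(z)=e^{-n[U(\theta)-U(a)]}\,\frac{\pi(\theta)}{\pi(a)},\qquad \varphi(z)=e^{-z^TIz/2},$$
with $q=0$ when $\theta\notin\Theta$. We claim that
$$\int(1+|z|)^r\,|q-\varphi|\,dz\le C\varepsilon.\tag{7}$$

Suppose $\theta\in B$. Then $n[U(\theta)-U(a)]=z^T\nabla^2U(\xi)z/2$ for some $\xi$ between $a$ and $\theta$, and $|\xi|\le C\varepsilon(1+|z|)$. By (5), this quadratic form differs from $z^TIz/2$ by at most $C\varepsilon(1+|z|)^3$. Both forms are at least $c|z|^2$. Also $|\pi(\theta)/\pi(a)-1|\le C\varepsilon|z|$ by A2. The inequality $|e^{-x}-e^{-y}|\le|x-y|e^{-\min(x,y)}$ now gives
$$|q(z)-\varphi(z)|\le C\varepsilon(1+|z|)^3e^{-c|z|^2}.$$
So this region contributes at most $C\varepsilon$ to (7).

Suppose $\theta\notin B$. Then $|z|\ge\delta\sqrt n$, so $\varphi$ contributes at most $Ce^{-cn}$. For $\theta\in\Theta\setminus B$, (G2) and $U(a)\le U(0)$ give
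$$e^{-n[U(\theta)-U(a)]}\le e^{-(n-n_0)\eta}\,e^{-n_0[U(\theta)-U(0)]}.$$
By (G3), $q$ therefore contributes at most $Cn^{(p+r)/2}e^{-n\eta}$. Both contributions are at most $Cn^{-1/2}\le C\varepsilon$. This proves (7).

*Step 3: the moments.* By (G1) and A2, $q\ge c$ on $\{|z|\le\delta\}$, so $\int q$ is bounded below. Also $|\int q-\int\varphi|\le C\varepsilon$ by (7). Hence (7) remains true after $q$ and $\varphi$ are normalized. They are then the densities of $z$ under $Q$ and of $N(0,I^{-1})$, so
$$|Qz|\le C\varepsilon,\qquad |Q(zz^T)-I^{-1}|\le C\varepsilon,\qquad Q|z|^r\le C.$$
Now use $\mu=a+Qz/\sqrt n$ together with (6), then $nV=Q(zz^T)-(Qz)(Qz)^T$, and finally $|\theta|\le C\varepsilon(1+|z|)$. These give the three bounds. ∎

**Lemma 2.** *Under A1–A5,*
$$E|\mu-I^{-1}S|^2=O(m^{-2}),\qquad E|nV-I^{-1}|=o(1),\tag{8}$$
$$E\,Q|\theta|^4=O(m^{-2}),\qquad E\,Q|\theta|^r=o(m^{-2}).\tag{9}$$

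*Proof.* Let $T_m=m^{-1/2}\sum_{i\le m}Y_i$, where the $Y_i$ are i.i.d. and centered, with variance $\sigma^2$ and a finite fourth moment. Expanding the fourth power gives $ET_m^4\to3\sigma^4$. This is the fourth moment of the normal limit of $T_m$, so $T_m^4$ is uniformly integrable.

By A5(a), this applies to each entry of $S$ and of $\nabla^2U(0)-I$. Thus $m^2\varepsilon^4$ is uniformly integrable, and $E\varepsilon^4=O(m^{-2})$. Moreover $E[\varepsilon^r1_G]=o(m^{-2})$, because $\varepsilon^{r-4}1_G$ is bounded and tends to zero in probability. Lemma 1 now gives all four bounds for the expectations restricted to $G$.

On $G^c$, each of $1$, $|\mu|^2$, $|V|$, $Q|\theta|^4$ and $Q|\theta|^r$ is at most $Q(1+|\theta|)^r$, and so contributes $o(m^{-2})$ by A5(c). For $nV$, note that $n\cdot o(m^{-2})=o(1)$ by A3. Finally,
$$E[|S|^21_{G^c}]\le(E\varepsilon^4)^{1/2}P(G^c)^{1/2}=o(m^{-2}).\qquad∎$$

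*Proof of Theorem 1.* Write $h(\theta)=H\theta+R(\theta)$.

*The linear part.* The law $\tilde\Pi$ has mean $\hat\mu$ and covariance $\bar V=k^{-1}\sum_jV_j$. The average $\bar S=k^{-1}\sum_jS_j$ is the mean score of the full sample. It does not depend on $k$, and it has mean zero and covariance $I/n$. The subsets are identically distributed, so (8) and convexity give
$$E|\hat\mu-I^{-1}\bar S|^2=O(m^{-2}),\qquad E|n\bar V-I^{-1}|=o(1).\tag{10}$$
In particular, A3 gives $E\,\tilde\Pi|\theta|^2=E\,\mathrm{tr}\,\bar V+E|\hat\mu|^2=O(n^{-1})$.

*The remainder.* Let $s\in\{4,r\}$. By Jensen's inequality, each of $\theta_J$, $\mu_J$ and $\hat\mu$ has unconditional $s$th absolute moment at most $E\,Q|\theta|^s$. Hence $E\,\tilde\Pi|\theta|^s\le3^sE\,Q|\theta|^s$, and (9) holds with $\tilde\Pi$ in place of $Q$. By A4 and A5(b), for every $\tau>0$,
$$|R(\theta)|^2\le C(|\theta|^4+|\theta|^r)\le C\tau^2|\theta|^2+C(1+\tau^{4-r})|\theta|^r.$$
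Integrate both bounds. In the second, use A3, and let $n\to\infty$ and then $\tau\to0$. We obtain
$$E\,\tilde\Pi|R|^2=O(m^{-2})\qquad\text{and}\qquad E\,\tilde\Pi|R|^2=o(n^{-1}).\tag{11}$$

*Conclusion.* We have $\tilde\Pi h=H\hat\mu+\tilde\Pi R$ and
$$|\mathrm{Var}_{\tilde\Pi}h-H\bar VH^T|\le2\big(\tilde\Pi|H\theta|^2\;\tilde\Pi|R|^2\big)^{1/2}+\tilde\Pi|R|^2.$$
So (10), (11) and the Cauchy–Schwarz inequality give
$$E|\tilde\Pi h-HI^{-1}\bar S|^2=O(m^{-2}),\qquad E|\mathrm{Var}_{\tilde\Pi}h-\Sigma/n|=o(n^{-1}).\tag{12}$$
The case $k=1$ gives (12) for $\Pi$, with $m=n$ and the same $\bar S$. Subtracting proves (1) and (2).

Finally, $d^2(\tilde\Pi)=\mathrm{tr}\,\mathrm{Var}_{\tilde\Pi}h+|\tilde\Pi h|^2$ and $E|HI^{-1}\bar S|^2=\mathrm{tr}\,\Sigma/n$. By (12) and Cauchy–Schwarz,
$$E\,d^2(\tilde\Pi)=\frac{2\,\mathrm{tr}\,\Sigma}{n}+o(n^{-1})+O(n^{-1/2}m^{-1}+m^{-2}).$$
Under A3 the last term is $O(kn^{-3/2})$. This proves (4), and the case $k=1$ is (3). ∎

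## 5. Examples

Nothing in this section is used in the proof of Theorem 1. We first give models that satisfy the assumptions, and then show why the corrections are needed.

### Models that satisfy the assumptions

**Proposition 1.** *In the setting of Section 3, assume A3. Let $\Theta$ be convex, and let $\pi$ be a proper density that is positive and Lipschitz near $\theta^*$. Suppose that, on a neighborhood $N$ of $\theta^*$, the function $\log f(x|\cdot)$ is $C^3$, with derivatives of orders 0 to 3 bounded by $F(x)$. Suppose also that one of the following holds.*

1. *$N=\Theta$ is compact, the model is identifiable, and $EF^4<\infty$.*
2. *$\log f(x|\cdot)$ is concave and at most $F(x)$ on $\Theta$, all moments of $F$ are finite, and $\int e^{b|\theta|}\pi(\theta)\,d\theta<\infty$ for some $b>0$.*

*Then, for every $r>4$, the constants can be chosen so that A1, A2, A5(a) and A5(c) hold.*

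*Proof.* Take $\theta^*=0$. A5(a) is immediate, and (G3) holds with $n_0=0$. Let $2\lambda$ be the least eigenvalue of $I$, and put $M=EF+1$. Choose $\delta\le\lambda/(4M)$ so small that $B\subset N$ and A2 holds. Let $\bar F$ be the subset average of $F$. Then (G1) holds whenever $\bar F\le M$ and $|\nabla^2U(0)-I|\le\lambda/2$. Given these inequalities, we obtain (G2) as follows.

- In case 1, $E[U(\theta)-U(0)]$ is continuous and positive on the compact set $\Theta\cap\{|\theta|\ge\delta\}$, so it is at least some $3\eta>0$ there. Since $U$ is $M$-Lipschitz, (G2) holds if $U-U(0)\ge2\eta$ on a fixed finite $(\eta/M)$-net of that set.
- In case 2, suppose $|S|\le\lambda\delta/4$. Then $U-U(0)\ge\eta:=\lambda\delta^2/4$ on the sphere $|\theta|=\delta$, and beyond it by convexity.

Thus $G$ can fail only if one of finitely many sample means misses its expectation by a fixed amount. The strong law gives A1. The uniform integrability of $T_m^4$, shown in the proof of Lemma 2, gives $P(G^c)=o(m^{-2})$. This settles case 1, where $\Theta$ is bounded.

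In case 2, Markov's inequality with higher moments shows that $P(G^c)$ decays faster than every power of $m$. Since $U\ge-\bar F$ on $\Theta$ and $U\le\bar F$ on $B$, we have $Qe^{b|\theta|}\le Ce^{2n\bar F}$. The function $(r+\log t)^r$ is concave for $t\ge1$, so Jensen's inequality gives $Q(1+|\theta|)^r\le C(1+n\bar F)^r$. Cauchy–Schwarz and $n=O(m^2)$ now give A5(c). ∎

Case 2 includes Liang's first example, logistic regression with Gaussian covariates and a Gaussian prior.

The three examples below satisfy all of Liang's original assumptions. In each, $U$ is a smooth, strictly convex function that depends affinely on finitely many sample means, so Laplace regularity follows from the strong law.

### Example 1: the boundary $k=n^{1/2}$

Let $f(x|\theta)=\theta e^{-\theta x}$ and $\pi(\theta)=e^{-\theta}$ on $(0,\infty)$. Take $\theta^*=1$, $h(\theta)=\theta$ and $k=m$. Then $\Sigma=1$, and case 2 of Proposition 1 applies with $F(x)=C(1+x+|\log x|)$. So A1–A5 hold.

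The sum $T_j$ of subset $j$ has the $\mathrm{Gamma}(m,1)$ law, and $\mu_j=(n+1)/(kT_j+1)$. Hence
$$|\mu_j-m/T_j|\le\frac{|T_j-m|}{kT_j^2},$$
and the right side has $L^2$ norm $O(n^{-1})$. The independent variables $m/T_j$ have mean $1+1/(m-1)$ and variance $m^2/\{(m-1)^2(m-2)\}$. Therefore
$$E(\hat\mu-1)^2\sim\frac1{km}+\frac1{m^2}=\frac2n.$$
Since $E\bar V\sim1/n$ by (10), we get $E\,d^2(\tilde\Pi)\sim3/n$. The original fourth formula predicts $2/n$.

### Example 2: infinite expectations

Take Bernoulli observations with success probability $e^\theta/(1+e^\theta)$, and let $\theta^*=0$.

First let $\pi(\theta)\propto(2+\theta^2)^{-3/2}$ and $h(\theta)=\theta$. With probability $2^{-n}$, every observation is a success. The likelihood then tends to 1 as $\theta\to\infty$, so the posterior has an infinite second moment. Thus $E\,d^2(\Pi)=\infty$ for every $n$, and A5(c) cannot be dropped.

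Next let $\pi$ be standard normal and $h(\theta)=e^{\theta^2}$. Then $d^2(\Pi)=\infty$ for every sample, so A5(b) cannot be dropped.

### Example 3: failure in probability

Let $X=(W,Y)$, where $Y|W\sim N(\theta W,1)$ and $P(W^2>t)=t^{-3/2}$ for $t\ge1$. Take $\theta^*=0$, a standard normal prior, $h(\theta)=\theta$ and $k=2$. Here $I=3$, but the Hessian has infinite variance.

Put $A_j=\frac12+\sum_iW_{ji}^2$. Then $\mu_j=\sum_iW_{ji}Y_{ji}/A_j$, and $\Pi h=(A_1\mu_1+A_2\mu_2)/(A_1+A_2)$. Hence
$$\tilde\Pi h-\Pi h=\frac{(A_2-A_1)(\mu_1-\mu_2)}{2(A_1+A_2)}.$$
We have $(A_1+A_2)/m\to6$ almost surely, and $\sqrt m(\mu_1-\mu_2)$ has a nondegenerate normal limit. By the stable limit theorem, $m^{-2/3}(A_2-A_1)$ has a symmetric stable limit of index $3/2$. Neither limit has an atom at zero. The difference of the means is therefore of exact order $m^{-5/6}$ in probability, and is not $O_p(m^{-1})$.

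## 6. Discussion

- Under A1–A5, Liang's first three formulas hold for $k=O(n^{1/2})$, and the fourth holds for $k=o(n^{1/2})$.
- All four come from one deterministic lemma and the fact that the average score does not depend on the split. The proof needs three derivatives of the log-likelihood, two derivatives of $h$, and a locally Lipschitz prior.
- Some integrability condition is unavoidable, although we do not claim that A5 is the weakest possible.

## References

Johnson, R. A. (1970). Asymptotic expansions associated with posterior distributions. *Ann. Math. Statist.* 41, 851–864.

Kass, R. E., Tierney, L. and Kadane, J. B. (1990). The validity of posterior expansions based on Laplace's method. In *Bayesian and Likelihood Methods in Statistics and Econometrics*, North-Holland, 473–488.

Li, C., Srivastava, S. and Dunson, D. B. (2017). Simple, scalable and accurate posterior interval estimation. *Biometrika* 104, 665–680. arXiv:1605.04029.

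Liang, F. (2016). Scalable Bayes via double-parallel computing. Talk slides, December 17.

Rosenblatt, J. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* 5, 379–404. arXiv:1407.2724.

Shyamalkumar, N. D. and Srivastava, S. (2020). An algorithm for distributed Bayesian inference in generalized linear models. arXiv:1911.07947.

Wu, C. and Robert, C. (2017). Average of recentered parallel MCMC for big data. arXiv:1706.04780.

Xue, J. and Liang, F. (2019). Double-parallel Monte Carlo for Bayesian analysis of big data. *Statistics and Computing* 29, 23–32.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14, 3321–3363. arXiv:1209.4129.
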